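# A Minimax Separation Between Learning Coded and Uncoded Cache Placements in Small Cell Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sengupta et al. observed in simulations that coded caching in a small cell network earns about the same reward as whole-file caching when file popularity has to be learned. They suggested that coded placements are harder to learn. We determine how far this can be true in terms of minimax regret, comparing each type of placement with its own optimum. We assume unit-size files, independent requests from one unknown distribution, and observation of all requests. Suppose that each of $K$ users reaches $d$ caches of size $M$, and put $B=dM$. Let $\chi$ be the chromatic number of the graph joining caches that share a user. For at least $2\chi M$ files and $T\ge B/K$ rounds, the coded regret has order $\sqrt{BKT}$ on every such topology. The uncoded regret has order at least $B^{2/3}(KT)^{1/3}+\sqrt{dBKT/\chi}$, and for every $2\le d\le\chi$ we give a network that attains this bound at all these horizons. The largest possible ratio of coded to uncoded regret therefore has order $\min\{\sqrt{\chi/d},(KT/B)^{1/6}\}$. At long horizons, a separation also holds on expander networks and for popularities within a constant factor of a Zipf law with exponent in $(0,1)$. On the extremal networks, the long-horizon separation disappears if only cache hits are observed.**

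## I. Introduction

A small cell base station (sBS) with a cache can serve popular files without using its backhaul. When cells overlap, a user can draw on several caches, so their contents should be chosen jointly. An *uncoded* placement stores whole files. A *coded* placement stores packets of a rateless code, which users combine across caches. If file popularity is known, the best coded placement solves a linear program and is at least as good as the best uncoded one, which is NP-hard to find [2].

In practice, popularity must be estimated from requests. For a single cache, Blasco and Gündüz [3] posed this as a bandit problem, and Bura et al. [4] obtained bounded regret when all requests are seen. Their bounds depend on the gaps between popularities and deteriorate near ties. For adversarial requests, regret of order $\sqrt T$ has been studied for single caches and for bipartite networks [5]–[7]. The network lower bounds in [6], [7] apply to both types of placement, so they do not distinguish between them. Related bounds for semi-bandits with sparse rewards appear in [8].

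Sengupta, Amuru, Tandon, Buehrer and Clancy [1] combined learning with both types of placement in a multi-sBS network and gave a gap-dependent $O(\log T)$ regret bound. Their two schemes performed almost equally in simulations. In [1, Remark 2] they attribute this to learning being more difficult with fractional placements. We know of no theorem that supports or limits this explanation. This leads to two questions. *(i) Can a coded placement be intrinsically harder to learn than an uncoded placement on the same network? (ii) If so, by how much, and which feature of the topology sets the limit?*

We answer both for unit-size files and a common, arbitrary popularity distribution. As in the estimator of [1, Algorithm 1], all requests are observed unless stated otherwise. In the notation of Table I, our contributions are as follows.

1. *Lower Bounds for Every Topology* - Suppose that all users have degree $d$, that $F\ge2\chi M$ and that $KT\ge B$. Then the coded minimax regret has order $\sqrt{BKT}$, and the uncoded minimax regret has order at least $B^{2/3}(KT)^{1/3}+\sqrt{dBKT/\chi}$. Unequal degrees cost an explicit factor (Theorem 1).
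2. *Faster Learning of Uncoded Placements* - If every user reaches at least two sBSs, the uncoded regret is $O(B^{2/3}(KT)^{1/3}+\sqrt{\delta BKT})$. Here $\delta$ measures how much better than a random set any set of sBSs can cover the users (Theorem 2).
3. *A Tight Separation* - Under the assumptions of item 1, the two bounds match up to absolute constants on complete networks. This determines the largest possible ratio of coded to uncoded regret (Corollaries 1 and 2). For long horizons we also treat expanders, Zipf-like popularity and hit-only feedback.

Several ingredients have precedents. Paria and Sinha [7] used a proper coloring of the caches to build the comparator in an adversarial lower bound, and we use the same comparator. Their benchmark is chosen in hindsight, so their bound does not imply ours, whose benchmark knows only the distribution. It is known that curvature of the feasible set speeds up follow-the-leader [9], and our upper bound resembles arguments under margin conditions [10]. Independent random caching and its Lagrangian solution appear in [11]. To our knowledge, the exponent $1/3$, the matching upper bound and the separation are new.

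Section II gives the model and Section III the learning rule. Sections IV and V contain the lower and upper bounds. Section VI compares the two types of placement, and Section VII concludes.

TABLE I
NOTATION

| Symbol | Meaning |
|---|---|
| $N,\ K,\ F$ | Numbers of sBSs, users and files |
| $M$ | Cache size of each sBS |
| $d,\ D,\ \kappa$ | Mean and maximum user degree, and $\kappa=D/d$ |
| $B=dM$ | Mean storage within reach of a user |
| $\chi$ | Chromatic number of the connectivity graph |
| $\delta$ | Coverage excess, defined in (8) |
| $\theta$ | Popularity distribution |

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$.

## II. Network Model

### A. Network Connectivity

User $u$ is connected to a nonempty set $\mathcal N(u)$ of sBSs and has degree $d_u=|\mathcal N(u)|$. Each sBS $n$ serves a nonempty set $\mathcal U(n)$ of users. The network is *$d$-uniform* if $d_u=d$ for all $u$, that is, if $\kappa=1$.

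Two sBSs are adjacent in the *connectivity graph* if they share a user. Its chromatic number satisfies $\chi\ge D$. This is the graph $\mathcal G_{\rm con}$ of [1], where its complement is colored.

If each sBS is selected independently with probability $q\in[0,1]$, the expected fraction of users with a selected neighbor is
$$\psi(q)=1-\frac1K\sum_u(1-q)^{d_u}.$$
We set $\psi(q)=1$ for $q>1$.

### B. Cache Placement

Files have unit size, and $M$ is a positive integer. A coded placement is a matrix $\mathcal C=(c_{f,n})\in[0,1]^{F\times N}$ with $\sum_f c_{f,n}\le M$ for every $n$. It is uncoded if its entries are binary. Its *hit profile* is the vector with entries
$$h_f(\mathcal C)=\frac1K\sum_u\min\Big\{1,\sum_{n\in\mathcal N(u)}c_{f,n}\Big\}.\tag{1}$$
This is the average amount of file $f$ that a user can obtain from the caches. It corresponds to the reward in [1, (35)–(36)], where we read the printed maximum in (36) as the minimum that the accompanying text describes. Every hit profile satisfies
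$$0\le h_f\le1,\qquad\sum_fh_f\le B.\tag{2}$$

### C. Requests and Regret

In each round $t=0,1,2,\dots$, every user requests one file. The requests are independent and follow an unknown distribution $\theta$. A policy $\pi$ chooses $\mathcal C(t)$ using the requests of earlier rounds. It may be randomized and may know the network and the horizon.

For a placement type $\mathrm x\in\{\mathrm{cod},\mathrm{unc}\}$, let $v_{\rm x}(\theta)$ be the maximum of $\langle\theta,h(\mathcal C)\rangle$ over placements of that type. The minimax regret is
$$\mathrm{Reg}_{\rm x}(T)=\inf_\pi\sup_\theta\ K\sum_{t=1}^T\mathbb E\big[v_{\rm x}(\theta)-\langle\theta,h(\mathcal C(t))\rangle\big],\tag{3}$$
where $\pi$ uses placements of type $\mathrm x$. The benchmark is the exact informed optimum, which is the case $\alpha=\beta=1$ in [1]. Round $0$ serves as initialization, and charging it would add at most $K$.

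## III. Learning by Empirical Reward Maximization

Our upper bounds use the following rule.

**Algorithm 1** EMPIRICAL REWARD MAXIMIZATION

1. Before round $t\ge1$, compute the empirical distribution $\widehat\theta$ of the $m=Kt$ requests seen so far.
2. Use a placement of the permitted type whose hit profile $\widehat h$ maximizes $\langle\widehat\theta,h\rangle$.

Step 2 is a linear program for coded placements and is NP-hard in general for uncoded ones [2]. Definition (3) measures statistical difficulty only. On the extremal networks of Section VI-B, however, both versions run in polynomial time.

Write $\xi=\widehat\theta-\theta$ and $e_m=\mathbb E[v_{\rm x}(\theta)-\langle\theta,\widehat h\rangle]$. The following estimate is standard.

**Lemma 1.** *On every network and for either placement type,*
$$e_m\le\mathbb E\langle\xi,\widehat h\rangle\le\sqrt{B/m}.\tag{4}$$
*Consequently, $\mathrm{Reg}_{\rm x}(T)\le2\sqrt{BKT}$.*

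*Proof.* Let $h^*$ be optimal for $\theta$. Since $\langle\widehat\theta,\widehat h-h^*\rangle\ge0$, we have $\langle\theta,h^*-\widehat h\rangle\le\langle\xi,\widehat h-h^*\rangle$. The first inequality follows because $\mathbb E\xi=0$. The second follows from Cauchy–Schwarz, since $\mathbb E\|\xi\|_2^2\le1/m$ and $\|\widehat h\|_2^2\le B$ by (2). Finally, sum $K\sqrt{B/(Kt)}$ over $t\le T$. ■

## IV. Lower Bounds on the Regret

**Theorem 1.** *Consider any network and any horizon with $KT\ge\kappa DM$. If $F\ge2DM$, then*
$$\mathrm{Reg}_{\rm cod}(T)\ge\frac1{1800}\sqrt{\frac{BKT}\kappa}.\tag{5}$$
*If $F\ge2\chi M$, then*
$$\mathrm{Reg}_{\rm unc}(T)\ge\frac1{1800}\max\left\{\sqrt{\frac d\chi BKT},\ \frac17\Big(\frac{B^2KT}\kappa\Big)^{1/3}\right\}.\tag{6}$$

All three bounds come from one principle: learning is hard whenever a small library can fill the caches with little duplication within any user's reach. To state it, put
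$$m=KT,\qquad x=\frac m{DM},\qquad L_0=\lceil40DMx^{1/3}\rceil.$$
The hypothesis of Theorem 1 says that $x\ge\kappa$. In particular $x\ge1$, so $L_0\le41DMx^{1/3}$.

**Lemma 2.** *Let $x\ge\kappa$, and let $L\le\min\{L_0,F/2\}$ be a positive integer. Suppose that some placement of type $\mathrm x$ uses at most $L$ files and has $\sum_fh_f\ge(1-\omega)B$, where $0\le\omega\le\sqrt{L/m}/300$. Then*
$$\mathrm{Reg}_{\rm x}(T)\ge\frac B{1800}\sqrt{\frac mL}.\tag{7}$$

Appendix A contains the proof.

*Proof of Theorem 1.* For (5), take $L=DM$ and let every sBS store a fraction $1/D$ of each of $L$ files. User $u$ obtains $d_u/D\le1$ of each file, so $\sum_fh_f=B$. Apply Lemma 2 with $\omega=0$, noting that $DM=\kappa B$.

For (6), we verify the hypothesis of Lemma 2 with $L=\min\{\chi M,L_0\}$.

If $L=\chi M$, color the connectivity graph properly and give each color its own $M$ files. The neighbors of a user have distinct colors, so we may take $\omega=0$.

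If $L=L_0$, let each sBS independently store a uniformly random $M$-subset of $L_0$ files. The inequality $1-(1-q)^{d_u}\ge d_uq(1-Dq/2)$ gives
$$\mathbb E\sum_fh_f=L_0\,\psi(M/L_0)\ge B\Big(1-\frac{DM}{2L_0}\Big).$$
Some outcome therefore satisfies the hypothesis with
$$\omega=\frac{DM}{2L_0}\le\frac{x^{-1/3}}{80}\le\frac{\sqrt{40}\,x^{-1/3}}{300}\le\frac{\sqrt{L_0/m}}{300}.$$

Thus (7) holds in both cases. The two terms in (6) follow from $L\le\chi M$ and $L\le41(\kappa B)^{2/3}m^{1/3}$. ■

**Remark 1** (*Role of the Topology*)**.** Coding avoids all duplication with $DM$ files, however the cells overlap. The coloring construction uses $\chi M$ files, and $\chi$ can be arbitrarily large even when $D=2$. The next two sections show that the resulting difference between (5) and (6) is real.

## V. Faster Learning of Uncoded Placements

### A. Coverage Excess

For a set $A$ of sBSs, let $\mathrm{cov}(A)$ be the fraction of users with a neighbor in $A$. Let $\mu(A)=\sum_{n\in A}|\mathcal U(n)|/(dK)$ be the fraction of links that end in $A$. The *coverage excess* of the network is the least $\delta\ge0$ such that
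$$\mathrm{cov}(A)\le\psi\big((1+\delta)\mu(A)\big)\quad\text{for all }A.\tag{8}$$
Thus no set covers more users than a random set that is $1+\delta$ times as large.

**Theorem 2.** *Suppose that every user has degree at least two. Then, for all $F$, $M$ and $T$,*
$$\mathrm{Reg}_{\rm unc}(T)\le7\sqrt{\delta BKT}+18B^{2/3}(KT)^{1/3},\tag{9}$$
*and Algorithm 1 achieves this bound for every $\theta$.*

To see the mechanism, take $d=2$. A coded file with a fraction $q$ at every sBS has hit rate $\min\{1,2q\}$. This is piecewise linear, so the optimum jumps when two nearly tied files change order. A whole file at a random fraction $q$ of the sBSs has hit rate $2q-q^2$. This is strictly concave, so the optimum changes gradually. The next lemma transfers this stability to all nearly optimal uncoded placements.

### B. Stability of Nearly Optimal Placements

**Lemma 3.** *Suppose that every user has degree at least two. For every $\theta$, there are $\tau\ge0$ and $h^\circ\in[0,1]^F$ with $\sum_fh_f^\circ\le B$ such that every uncoded hit profile $h$ satisfies*
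$$\sum_f\max\{\theta_f,\tau\}(h_f-h_f^\circ)^2\le6\big[v_{\rm unc}(\theta)-\langle\theta,h\rangle+\tau\delta B\big].\tag{10}$$

*Proof.* The function $\psi$ is an increasing bijection of $[0,1]$. Define $g=d\,\psi^{-1}$ on $[0,1]$. Since $d_u\ge2$, for $0\le q<1$ we have
$$-\psi''(q)=\frac1K\sum_ud_u(d_u-1)(1-q)^{d_u-2}\ge\frac1{2K}\sum_u\big(d_u(1-q)^{d_u-1}\big)^2\ge\frac{\psi'(q)^2}2.$$
Also $\psi'(0)=d$ and $\psi'(1)=0$. At $y=\psi(q)$ we have $g''(y)/g'(y)=-\psi''(q)/\psi'(q)^2$. Hence
$$g(0)=0,\qquad g'(0)=1,\qquad(\ln g')'\ge\tfrac12,\qquad\lim_{y\to1}g'(y)=\infty.\tag{11}$$
In particular, $g$ is convex and $g(y)\ge y$.

*1) The reference profile.* Let $h^\circ$ maximize $\langle\theta,y\rangle$ over $y\in[0,1]^F$ subject to $\sum_fg(y_f)\le B$. Then $\sum_fh_f^\circ\le B$. By Slater's condition there is a multiplier $\tau\ge0$ with $\tau\sum_fg(h_f^\circ)=\tau B$ such that each $h_f^\circ$ maximizes
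$$\ell_f(y)=\theta_fy-\tau g(y)\quad\text{on }[0,1].$$

The numbers $q_f=\psi^{-1}(h_f^\circ)$ lie in $[0,1]$ and sum to at most the integer $M$. They are therefore the inclusion probabilities of a random set of at most $M$ files. If each sBS draws such a set independently, the expected hit profile is $h^\circ$. Hence $v_{\rm unc}(\theta)\ge\langle\theta,h^\circ\rangle$.

*2) Comparison with an arbitrary placement.* Let an uncoded placement store file $f$ at the set $A_f$ of sBSs. Then $h_f=\mathrm{cov}(A_f)$ and $\sum_f\mu(A_f)\le M$. By (8), $\sum_fg(h_f)\le(1+\delta)B$. It follows that
$$v_{\rm unc}(\theta)-\langle\theta,h\rangle+\tau\delta B\ \ge\ \langle\theta,h^\circ-h\rangle+\tau\Big(\sum_fg(h_f)-B\Big)=\sum_f\big[\ell_f(h_f^\circ)-\ell_f(h_f)\big].$$

*3) A bound for each file.* Fix $f$, and write $a=h_f^\circ$ and $w=\max\{\theta_f,\tau\}$. It remains to show that
$$\ell_f(a)-\ell_f(y)\ge\frac w6(y-a)^2\quad\text{for }y\in[0,1].\tag{12}$$
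If $\tau=0$, then either $\theta_f=0$ or $a=1$, and (12) is immediate.

If $\tau>0$, then $a<1$ by (11). Either $a=0$ and $\theta_f\le\tau$, or $a>0$ and $\theta_f=\tau g'(a)\ge\tau$. In both cases $w=\tau g'(a)$ and $(w-\theta_f)(y-a)\ge0$. Therefore
$$\ell_f(a)-\ell_f(y)\ge\tau\int_a^y\big(g'(s)-g'(a)\big)\,ds.$$
For $s\in[0,1)$, the bound $(\ln g')'\ge1/2$ gives
$$|g'(s)-g'(a)|\ge g'(a)\big(1-e^{-|s-a|/2}\big)\ge\tfrac13g'(a)|s-a|.$$
The difference $g'(s)-g'(a)$ has the sign of $s-a$, so integration yields (12). ■

### C. Proof of Theorem 2

Fix $\theta$ and a sample size $m$, and put $b=B/m$. We show that
$$e_m\le\max\big\{\sqrt{12\delta b},\ 6b^{2/3}\big\}.\tag{13}$$
Assume $e_m>0$. Take $\tau$ and $h^\circ$ from Lemma 3, and set
$$\Delta=\widehat h-h^\circ,\qquad Q=\mathbb E\sum_f\max\{\theta_f,\tau\}\Delta_f^2.$$
Then $|\Delta_f|\le1$ and $\|\Delta\|_1\le2B$. Since $h^\circ$ is deterministic, (4) and (10) give
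$$e_m\le\mathbb E\langle\xi,\Delta\rangle,\qquad Q\le6(e_m+\tau\delta B).$$

*Case 1: $e_m\le\tau\delta B$.* Here $\tau>0$ and $\mathbb E\|\Delta\|_2^2\le Q/\tau\le12\delta B$. Cauchy–Schwarz gives $e_m\le\sqrt{12\delta b}$.

*Case 2: $e_m>\tau\delta B$.* Here $Q\le12e_m$. Put $p_f=\theta_f+1/m$. The fourth central moment of a binomial variable gives
$$\mathbb E\xi_f^4\le\frac{3\theta_f^2}{m^2}+\frac{\theta_f}{m^3}\le\frac{3\theta_fp_f}{m^2}.$$
Hence $\mathbb E\sum_f\xi_f^4/p_f\le3/m^2$. Also $\mathbb E\sum_fp_f\Delta_f^2\le Q+2b$. Now write
$$|\xi_f\Delta_f|=(\xi_f^4/p_f)^{1/4}\,(p_f\Delta_f^2)^{1/4}\,|\Delta_f|^{1/2}.$$
Hölder's inequality with exponents $4,4,2$, applied jointly to the sum and the expectation, yields
$$e_m^4\le\frac3{m^2}(12e_m+2b)(2B)^2=12b^2(12e_m+2b).$$
If $e_m\ge b$, this gives $e_m^3\le168b^2$, so $e_m\le6b^{2/3}$. Otherwise $e_m\le\min\{1,b\}\le b^{2/3}$.

This proves (13). Multiply by $K$ and sum over $m=K,2K,\dots,TK$. The bounds $\sum_{t\le T}t^{-1/2}\le2T^{1/2}$ and $\sum_{t\le T}t^{-2/3}\le3T^{1/3}$ give (9). ■

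## VI. Comparison of Coded and Uncoded Learning

### A. The Limit on Any Separation

Combining Lemma 1 with Theorem 1 gives the following.

**Corollary 1** (Regret Ratio)**.** *On every network, if $F\ge2\chi M$ and $KT\ge\kappa DM$, then*
$$\frac1{\sqrt\kappa}\ \lesssim\ \frac{\mathrm{Reg}_{\rm cod}(T)}{\mathrm{Reg}_{\rm unc}(T)}\ \lesssim\ \min\left\{\sqrt{\frac\chi d},\ \Big(\frac{\kappa^2KT}B\Big)^{1/6}\right\}.\tag{14}$$

Since $\kappa\le\chi/d$, under these hypotheses the two regrets have the same order whenever $\chi/d$ is bounded.

### B. Networks That Attain the Limit

For $2\le d\le N$, a *complete $d$-uniform network* has the same positive number of users attached to each $d$-subset of the $N$ sBSs. Its connectivity graph is complete, so $\chi=N$.

**Corollary 2** (Tightness)**.** *On a complete $d$-uniform network with $F\ge2NM$, every horizon with $KT\ge B$ satisfies*
$$\mathrm{Reg}_{\rm cod}(T)\asymp\sqrt{BKT},\qquad\mathrm{Reg}_{\rm unc}(T)\asymp B^{2/3}(KT)^{1/3}+\sqrt{\frac dNBKT}.\tag{15}$$
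*Thus, for $\kappa=1$ and every $2\le d\le\chi$, both (6) and the upper bound in (14) are attained up to absolute constants.*

*Proof.* By Lemma 1 and Theorem 1, only the uncoded upper bound remains. For $N<2d$ it follows from Lemma 1, so assume $N\ge2d$. A set $A$ of $j$ sBSs has $\mu(A)=j/N$. If $j\le N-d+1$, then
$$1-\mathrm{cov}(A)=\prod_{i=0}^{d-1}\Big(1-\frac j{N-i}\Big)\ge\Big(1-\frac j{N-d+1}\Big)^d.$$
Hence these sets satisfy (8) with $N/(N-d+1)$ in place of $1+\delta$. For larger sets, the right side of (8) then equals one. So $\delta\le(d-1)/(N-d+1)\le2d/N$, and Theorem 2 applies. ■

On these networks, the hit rate of a whole file is a concave function of its number of copies $j_f$. Any counts with $j_f\le N$ and $\sum_fj_f\le NM$ can be realized by dealing the copies to the sBSs cyclically. Greedy allocation of copies therefore implements Algorithm 1 exactly.

**Example 1** (*One User for Each Pair of sBSs*)**.** Let $d=2$, $M=1$, $N\ge3$, $K=\binom N2$ and $F\ge2N$. By (15),
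$$\mathrm{Reg}_{\rm cod}(T)\asymp N\sqrt T,\qquad\mathrm{Reg}_{\rm unc}(T)\asymp N^{2/3}T^{1/3}+\sqrt{NT}.$$
For $T\ge N$, the ratio has order $K^{1/4}$. Under the hypotheses of Corollary 1, no uniform network with $K$ users has a ratio of larger order. Indeed, its connectivity graph has at least $\binom\chi2$ and at most $K\binom d2$ edges, which forces $\chi\le d\sqrt K$. □

**Remark 2** (*Meaning of the Separation*)**.** A coded policy can always imitate an uncoded one. The separation concerns how quickly each type can approach its own optimum. By Lemma 1, the per-user loss in round $t$ is at most $\sqrt{B/(Kt)}$ for either type. In our model, the greater difficulty suggested in [1] is therefore possible, but it cannot cancel a fixed coding gain in the long run.

### C. Sparse Networks

In a $2$-uniform network, the users form the edges of a multigraph on the sBSs. Let $P$ be its random-walk matrix, and let $-\lambda\in[-1,0)$ be the least eigenvalue of $P$.

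**Corollary 3** (Spectral Bound)**.** *On every $2$-uniform network with $F\ge2\chi M$ and $KT\ge B/\lambda^3$,*
$$\frac1{\sqrt\lambda}\ \lesssim\ \frac{\mathrm{Reg}_{\rm cod}(T)}{\mathrm{Reg}_{\rm unc}(T)}\ \lesssim\ \sqrt\chi.$$

*Proof.* The matrix $P$ is self-adjoint in $L^2(\mu)$. Let $q=\mu(A)$. The indicator of $A^c$ has mean $1-q$ and variance $q(1-q)$, so
$$1-\mathrm{cov}(A)=\langle\mathbf 1_{A^c},P\mathbf 1_{A^c}\rangle_\mu\ge(1-q)^2-\lambda q(1-q)=(1-q)\big(1-(1+\lambda)q\big).$$
When $(1+\lambda)q\le1$, this is at least $(1-(1+\lambda)q)^2$. Hence $\delta\le\lambda$. For $KT\ge B/\lambda^3$, Theorem 2 gives $\mathrm{Reg}_{\rm unc}(T)\lesssim\sqrt{\lambda BKT}$. Now use (5) and (14). ■

The two sides match whenever Hoffman's bound $\chi\ge1+1/\lambda$ [12] is tight up to a constant. A non-bipartite $k$-regular Ramanujan graph [13] has $\lambda\le2\sqrt{k-1}/k$. It gives a separation of order at least $k^{1/4}$ with only $k$ users per sBS, however large the network is.

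### D. Skewed Popularity and Restricted Feedback

The distributions behind Theorem 1 are typically close to uniform on their support. A separation also holds for skewed popularity. Let $\theta^0_f\propto f^{-\gamma}$ be the Zipf law on $F$ files. Define $\mathrm{Reg}^\gamma_{\rm x}$ by restricting the supremum in (3) to distributions with $3^{-\gamma}\le\theta_f/\theta_f^0\le3^\gamma$ for all $f$.

**Proposition 1.** *On a complete $d$-uniform network with $F\ge2B$ and $0<\gamma<1$, for all sufficiently large $T$,*
$$\mathrm{Reg}^\gamma_{\rm cod}(T)\gtrsim\sqrt{\frac{(1-\gamma)B}F\,BKT},\qquad\mathrm{Reg}^\gamma_{\rm unc}(T)\lesssim\sqrt{\frac dNBKT}.$$

For the values $\gamma=0.56$ and $M/F=1/10$ used in [1], and for $2\le d\le5$, the separation has order at least $\sqrt N$.

Finally, consider *hit-only feedback*: a request of user $u$ for file $f$ is reported only if $\sum_{n\in\mathcal N(u)}c_{f,n}>0$. The policy now also chooses a placement for round $0$. Write $\mathrm{Reg}^{\rm hit}_{\rm x}$ for the resulting minimax regret.

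**Proposition 2.** *On a complete $d$-uniform network with $F\ge2NM$, for all sufficiently large $T$,*
$$\mathrm{Reg}^{\rm hit}_{\rm cod}(T)\le2\sqrt{BKT},\qquad\mathrm{Reg}^{\rm hit}_{\rm unc}(T)\ge\tfrac1{14}\sqrt{BKT}.$$

Both propositions are proved in Appendix B. Proposition 2 locates the source of the separation. It arises when both learners see the same data, and it is lost on these networks when files must be cached in order to be observed. Its cause is the shape of the reward, rather than the sampling of fractions proposed in [1].

## VII. Conclusions

We compared the minimax regret of coded and uncoded caching for unit-size files, a common popularity distribution and fully observed requests. On $d$-uniform networks with $F\ge2\chi M$ and $KT\ge B$, coded placements are never easier to learn by more than a constant factor. For $d\ge2$ they can be harder by a factor of order $\min\{\sqrt{\chi/d},(KT/B)^{1/6}\}$, and by no more. On a general network, our bounds on the uncoded regret need not match, because $\delta$ can be much larger than $d/\chi$. Closing this gap remains open, as do the extremal ratios for small libraries, widely varying degrees and exact Zipf laws.

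## Appendix A: Proof of Lemma 2

We bound the regret under a prior on $\theta$. A prior with one hidden sign per pair of files would let the learner concentrate on the few pairs for which it has unusually strong evidence. We instead use many hidden signs per pair and compare the posterior mean with a contracted copy of the prior.

### A. Choice of Parameters

Let $r=\lfloor625m/L\rfloor$. Since $L\le41DMx^{1/3}$, we have $m/L\ge x^{2/3}/41$. This gives $r\ge14x^{2/3}$ and $r\ge4m/L$. Moreover, $L/B\le41\kappa x^{1/3}\le41x^{4/3}$, so
$$2\ln(12L/B)\le2\ln492+4\ln(x^{2/3})\le14x^{2/3}\le r.$$
Together with the hypothesis on $\omega$, we obtain
$$\frac{4m}L\le r\le\frac{625m}L,\qquad e^{-r/2}\le\frac B{12L},\qquad\omega\le\frac1{12\sqrt r}.\tag{16}$$

### B. The Prior

Arrange $2L$ files into pairs $(i,+),(i,-)$ for $1\le i\le L$. For $y\in[-1,1]^L$, let $\theta^y_{i,\pm}=(1\pm y_i)/(2L)$, and give all other files probability zero. The function $V(y)=v_{\rm x}(\theta^y)$ is a maximum of affine functions, so it is convex. By (2),
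$$V(0)\le\frac B{2L},\qquad|V(y)-V(y')|\le\frac{\|y-y'\|_1}{2L}.\tag{17}$$

Draw independent uniform signs $\sigma_{ij}$ for $i\le L$ and $j\le3r$. Put $Y_i=\frac1{3r}\sum_j\sigma_{ij}$, and take $\theta=\theta^Y$.

### C. Reward of the Informed Placement

A sum $S$ of $3r$ uniform signs has $\mathbb ES^2=3r$ and $\mathbb ES^4\le27r^2$. Hölder's inequality gives
$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt r.$$
Thus $a=\mathbb E|Y_i|$ lies in $[1/(3\sqrt r),1]$.

Take the placement in the hypothesis, and use the more popular member of pair $i$ as its $i$-th file. This shows that $V(Y)\ge\sum_ih_i(1+|Y_i|)/(2L)$. By (16) and (17),
$$\mathbb EV(Y)-V(0)\ge\frac B{2L}\big[(1-\omega)(1+a)-1\big]\ge\frac{B(a-2\omega)}{2L}\ge\frac B{12L\sqrt r}.\tag{18}$$

### D. Reward of a Learner

The placements in rounds $1,\dots,T$ depend only on the $m$ requests of rounds $0,\dots,T-1$ and on the policy's randomness. Generate each request by choosing $(i,j)$ uniformly and requesting file $(i,\sigma_{ij})$. Given the signs, these requests are independent with law $\theta^Y$.

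Let $\nu_i$ be the number of requests in pair $i$, and let $J_i$ be the set of indices $j$ that they use. Without looking at the signs, choose a set $J_i'$ of exactly $r$ indices. Take it to contain $J_i$ if $|J_i|\le r$, and to be contained in $J_i$ otherwise.

Condition on all chosen indices, on the signs indexed by the sets $J_i\cup J_i'$, and on the policy's randomness. This determines every placement. The conditional mean of $Y_i$ is
$$\widetilde Y_i=\frac1{3r}\sum_{j\in J_i\cup J_i'}\sigma_{ij}.$$
The reward is affine in $Y$, so the expected per-user reward in each round is at most $\mathbb EV(\widetilde Y)$.

Put $Z_i=\frac1{3r}\sum_{j\in J_i'}\sigma_{ij}$. Then $|\widetilde Y_i-Z_i|\le(\nu_i-r)_+/(3r)$. Since $\nu_i$ is binomial with mean $m/L\le r/4$,
$$\mathbb E(\nu_i-r)_+\le\mathbb Ee^{\nu_i-r}\le e^{(e-1)m/L-r}\le e^{-r/2}.$$
Hence (16) and (17) give
$$\mathbb EV(\widetilde Y)\le\mathbb EV(Z)+\frac{e^{-r/2}}{6r}\le\mathbb EV(Z)+\frac B{72L\sqrt r}.\tag{19}$$

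### E. Comparison of the Two Rewards

The coordinates of $Z$ are independent, and each is a sum of $r$ uniform signs divided by $3r$. Split the $3r$ signs of each pair into $r$ fixed triples. Let $\mathcal M$ record the majority sign of every triple. These majorities are independent uniform signs. The conditional mean of a triple's sum is $3/2$ times its majority. Therefore $\mathbb E[\tfrac23Y\mid\mathcal M]$ has the same law as $Z$.

By Jensen's inequality and convexity,
$$\mathbb EV(Z)\le\mathbb EV(\tfrac23Y)\le\tfrac23\mathbb EV(Y)+\tfrac13V(0).$$
Combining this with (18) and (19), the expected per-user regret in each round is at least
$$\mathbb EV(Y)-\mathbb EV(\widetilde Y)\ge\frac B{36L\sqrt r}-\frac B{72L\sqrt r}\ge\frac B{1800\sqrt{mL}}.$$
Multiplying by $KT=m$ proves (7). ■

## Appendix B: Proofs of Propositions 1 and 2

### A. A Testing Bound

Both proofs use Assouad's method [14]. Let $\sigma$ be uniform on $\{-1,1\}^L$, and let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. Let $P_\sigma$ be the law of the observations together with the policy's randomness. Suppose that $\sum_i\mathrm{KL}(P_\sigma\|P_{\sigma^i})\le L/8$ for every $\sigma$. If $z_i$ are functions of these data with $|z_i|\le\zeta$, then
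$$\mathbb E\sum_i\sigma_iz_i\le\zeta\,\mathbb E\sum_i\mathrm{TV}(P_\sigma,P_{\sigma^i})\le\frac{\zeta L}4.\tag{20}$$
The first step pairs $\sigma$ with $\sigma^i$. The second uses Pinsker's inequality and Cauchy–Schwarz.

In both applications $m=KT$, and the files $(i,\pm)$ have popularities $a(1\pm\varepsilon\sigma_i)$ with $\varepsilon\le1/2$. Flipping $\sigma_i$ changes the law of one request by a divergence of
$$2a\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le6a\varepsilon^2.\tag{21}$$

### B. Proof of Proposition 1

The upper bound proved in Corollary 2 holds for every $F$. For large $T$ it gives the uncoded claim.

For the coded claim, let $L=\lfloor B/2\rfloor\ge B/3$. Pair the files of ranks $B-L+1,\dots,B+L$, and let $a$ be their mean Zipf popularity. Give them popularities $a(1\pm\varepsilon\sigma_i)$ with $\varepsilon=(48am)^{-1/2}$, and leave the other popularities unchanged.

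The largest and smallest of these ranks have ratio less than $3$. For large $T$, all the resulting distributions therefore belong to the permitted class. Their $B$ most popular files are the first $B-L$ files and the favored member of each pair. Let $h^*$ be the indicator of this set. Storing $1/d$ of each such file at every sBS achieves $h^*$, which is optimal by (2).

For any hit profile $h$, put $z_i=h_{i,+}-h_{i,-}$. Every term $(\theta_f-a)(h_f^*-h_f)$ is nonnegative, so
$$\langle\theta,h^*-h\rangle=\sum_f(\theta_f-a)(h_f^*-h_f)+a\Big(B-\sum_fh_f\Big)\ge a\varepsilon\sum_i(1-\sigma_iz_i).$$
By (21), each $\mathrm{KL}(P_\sigma\|P_{\sigma^i})$ is at most $1/8$. Applying (20) with $\zeta=1$ in every round gives
$$\mathrm{Reg}^\gamma_{\rm cod}(T)\ge\tfrac34ma\varepsilon L\ge\tfrac1{28}B\sqrt{am}.$$
Finally, $a\ge\theta_F^0\ge(1-\gamma)/F$, because $\sum_{f\le F}f^{-\gamma}\le F^{1-\gamma}/(1-\gamma)$. ■

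### C. Proof of Proposition 2

For the coded bound, replace each placement $\mathcal C$ of Algorithm 1 by the placement with entries $(1-\eta)c_{f,n}+\eta M/F$. Use entries $M/F$ in round $0$. All requests are then reported. Since (1) is concave and nonnegative, the extra regret is at most $\eta KT$. Let $\eta\to0$ and use Lemma 1.

For the uncoded bound, take $L=NM$ pairs, with $a=1/(2L)$ and $\varepsilon=L/\sqrt{24mB}$. Let $T$ be large enough that $\varepsilon\le1/(KB)$. Giving each sBS its own $M$ favored files shows that $v_{\rm unc}(\theta)=a(1+\varepsilon)B$.

If a placement stores no file twice, put $z_i=h_{i,+}-h_{i,-}$. Then $|z_i|\le d/N=B/L$, and the per-user regret is at least
$$a\varepsilon\Big(B-\sum_i\sigma_iz_i\Big).\tag{22}$$
If some file is stored twice, put $z=0$. Some user reaches both copies, so $\sum_fh_f\le B-1/K$. The per-user regret is then at least $a/K\ge a\varepsilon B$, and (22) remains a lower bound.

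In any round, a user reaches files from at most $B$ pairs. Flipping the sign of any other pair leaves the conditional law of that user's report unchanged. The chain rule, data processing and (21) give
$$\sum_i\mathrm{KL}(P_\sigma\|P_{\sigma^i})\le6mBa\varepsilon^2=L/8.$$
Apply (20) with $\zeta=B/L$ to (22) and sum over users and rounds. This yields
$$\mathrm{Reg}^{\rm hit}_{\rm unc}(T)\ge\tfrac34ma\varepsilon B=\tfrac38\sqrt{mB/24}\ge\tfrac1{14}\sqrt{BKT}.\qquad■$$
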